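# Tight Regret Bounds for Online Resource Allocation with Exact Chance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the online stochastic resource allocation problem (RAP) of Chen et al., in which Gaussian consumption is subject to chance constraints and conditional expectation constraints. Their guarantee is $O(\sqrt n)$ regret with $O(\sqrt n)$ violation, and a violation of this size can cancel the whole safety margin. We require the constraints to hold exactly. We then determine the minimax regret, up to constants, as a function of the stability of the dual prices, the size of the variances and the amount of prior data. The upper bound covers every bounded input distribution and comes from a re-solving algorithm. For smooth inputs the same algorithm has $O(\log n)$ regret. In general, however, chance constraints force an early decision about where to pool risk, and this changes the regret exponents. With finitely many request types, a unique dual price and positive variances, the optimal regret is bounded when the arrival probabilities are known and is $\Theta(n^{1/6})$ when they must be learned. Under quadratic dual growth the two rates are $\Theta(n^{1/4})$ and $\Theta(n^{1/3})$.

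## 1 Introduction

### 1.1 Background

A fulfillment platform assigns $n$ orders to channels one at a time. It has only a forecast of what each assignment will consume, and it wants every capacity to suffice with a prescribed probability. Chen et al. [1] introduced this online model. For Gaussian forecast errors, the requirement is that mean consumption plus a safety term of order $\sqrt n$ fits within the capacity.

The algorithm analyzed in [1] has $O(\sqrt n)$ regret and $O(\sqrt n)$ violation. The safety term is invisible at this accuracy. An algorithm that ignores the uncertainty satisfies the same two bounds, and the confidence level may be missed by a constant. Chen et al. therefore added heuristic corrections, which they tested numerically, and they left the analysis of conditional expectation constraints open. The underlying question is how much revenue an online algorithm must lose if it actually meets the constraints.

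Since the safety term is of lower order, one might expect the same answer as for deterministic consumption. We show that this is true for smooth inputs and false in general. The safety term is concave in the accumulated variance, so it pays to concentrate variance on few resources. The best place to concentrate it depends on future demand, and the choice soon becomes expensive to reverse.

### 1.2 Related Works

The closest works are [1] and its shorter version [2], which apply the primal-dual method of [3] to a linear relaxation. We know of no earlier $o(\sqrt n)$ regret bound for their model. Random consumption that is revealed after each decision is studied in [4], and chance-constrained bin packing in [5].

Much more is known for linear constraints. With finitely many types the regret is bounded, whether the probabilities are known [6, 7, 8] or unknown [9, 10]. Logarithmic or polylogarithmic regret holds for regular continuous inputs [11, 12, 13, 14]. Growth conditions on the dual function are used in [15]. Polynomial regret arises when the input has thin mass near the acceptance threshold [16, 17]. Our lower bounds have a different cause, and they persist with five types and a sharp dual optimum. The results for nonlinear allocation in [18, 19] need concave objectives and convex constraints. Our constraint is not convex in the accumulated mean and variance.

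Several of our tools are borrowed. Reducing a mean–standard-deviation problem to a parametric family of linear problems is a classical offline idea [20, 21]. Re-solving at geometrically spaced times comes from [22] for the start of the horizon and from [23] for its end, and [9] re-solves near both ends. The benefit of risk pooling goes back to [24].

### 1.3 Main Contributions

(1) We give an algorithm that satisfies the chance constraints and the conditional expectation constraints on every input sequence. We bound its regret under the input assumptions of [1] alone (Theorem 1).

(2) For smooth inputs with unknown distribution, the same algorithm has the optimal regret $O(\log n)$ (Theorem 2).

(3) We prove a lower bound that matches Theorem 1 with no logarithmic gap (Theorems 3 and 4). It also applies to algorithms that trade regret for violation.

(4) We derive the rates in Table 1, and extend the upper bounds for chance constraints to non-Gaussian consumption.

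**Table 1.** Minimax order of regret with exact feasibility. The variance floor $\sigma$ is defined in Section 2.3.

| Input class | Known distribution | Unknown distribution |
|---|---|---|
| Smooth, fixed $\sigma>0$ | $\log n$ | $\log n$ |
| Sharp dual optimum, fixed $\sigma>0$ | $O(1)$ | $n^{1/6}$ |
| Sharp dual optimum, no floor | $n^{1/4}$ | $n^{1/3}$ |
| Dual growth of order $\kappa>1$, fixed $\sigma>0$ | $n^{1/2-1/(2\kappa)}$ | $n^{1/2-1/(3\kappa)}$ |

Section 2 sets up the model. Section 3 presents the algorithm and the main theorems, Section 4 treats special settings, and Section 5 concludes. The proofs are in the appendices.

## 2 Model Description

### 2.1 Stochastic Programming Problem

There are $m$ resources with capacity vector $b$, and $n$ requests. Each request is rejected or assigned to one of $k$ schemes, immediately and irrevocably. On arrival it reveals the revenue of each scheme, and the mean and variance of that scheme's Gaussian consumption of each resource. Given these data, the realized consumptions are independent across requests. They are not observed during the horizon.

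Let $Z_j$ be the total realized consumption of resource $j$. Conditionally on the revealed data and the decisions, we require

$$
\mathbb P(Z_j\le b_j)\ge\eta_j,\qquad
\mathbb E\Big[\frac{Z_j-b_j}{\sqrt{\operatorname{Var}Z_j}}\ \Big|\ Z_j>b_j\Big]\le\tilde\gamma_j,\qquad j=1,\dots,m. \tag{1}
$$

Either constraint may be absent. When $\operatorname{Var}Z_j=0$, we read (1) as $Z_j\le b_j$.

### 2.2 Equivalent Transformation

By [25] and [1, Section 2.3], (1) is equivalent to $\mathbb EZ_j+\psi_j\sqrt{\operatorname{Var}Z_j}\le b_j$, where $\psi_j$ depends only on $\eta_j$ and $\tilde\gamma_j$. We assume $\psi_j\ge0$, which holds whenever $\eta_j\ge1/2$.

Describe a scheme by its *outcome* $z=(c,a,v)$. Here $c$ is the revenue, $a$ is the mean consumption vector, and $v_j$ is $\psi_j^2$ times the variance on resource $j$. A request is a list of outcomes $z^1,\dots,z^k$, together with $z^0=0$ for rejection. If the chosen outcomes have totals $M=\sum a$ and $V=\sum v$, then (1) becomes

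$$
M+\sqrt V\le b. \tag{2}
$$

Square roots, squares and quotients of vectors are taken coordinatewise, and $|\cdot|$ is the Euclidean norm. After a choice of units, Assumption 1 of [1] reads as follows.

**Assumption 1.** The requests are i.i.d. with law $\mathcal P$. All outcomes lie in $[-1,1]^{1+m}\times[0,1]^m$. The capacity is $b=nd$ with $d\in[\underline d,1]^m$ and $\underline d>0$.

Let $\mathrm{OPT}$ be the largest revenue of an assignment that satisfies (2), chosen with all requests known. This is the integer second-order cone benchmark of [1, Theorem 4]. The regret of an algorithm is $\mathrm{Reg}=\mathbb E[\mathrm{OPT}-\text{revenue}]$. An algorithm is *feasible* if it always satisfies (2).

The algorithm knows $n$ and $b$, and it receives $n_0\ge0$ independent samples from $\mathcal P$ in advance. The setting of [1] is $n_0=0$. We write $n_0=\infty$ when $\mathcal P$ is known.

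### 2.3 Price Width and Variance Floor

A *rule* maps a request to one of its outcomes, possibly at random. Let $\mathcal A$ be the convex set of mean outcomes of rules under $\mathcal P$. Put

$$
h(p,q)=\mathbb E\max_{0\le l\le k}\,(c^l-p\cdot a^l-q\cdot v^l),\qquad D(p)=p\cdot d+h(p,0).
$$

A rule is *greedy for $(p,q)$* if it always attains this maximum. The function $D$ is the usual dual objective of the deterministic RAP. Fix a minimizer $p^*$ of $D$ over $p\ge0$, and define

$$
r(\mathcal P)=\min\Big\{1,\ \operatorname{diam}\{p\ge0:\ D(p)\le D(p^*)+n^{-1/2}\}\Big\},
$$

$$
\sigma(\mathcal P)^2=\min\Big\{1,\ \inf\{v_j:\ 1\le j\le m,\ (c,a,v)\in\mathcal A,\ a_j\ge d_j/2\}\Big\}.
$$

The *price width* $r(\mathcal P)$ measures how well the deterministic problem pins down its prices. The *variance floor* $\sigma(\mathcal P)$ measures the risk that comes with any heavy use of a resource.

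For $r\in[n^{-1/2},1]$ and $\sigma\in[0,1]$, let $\mathcal C(r,\sigma)$ be the class of instances with $r(\mathcal P)\le r$ and $\sigma(\mathcal P)\ge\sigma$. The class $\mathcal C(1,0)$ contains every instance. Since $h\ge0$ and $D(0)\le1$, the sublevel set above lies in the box $\Pi=[0,3/\underline d]^m$.

### 2.4 Restricted Linear Problems

The linearization in [1] relaxes (2). We restrict (2) instead, using the identity

$$
\frac V{2s}+\frac s2=\sqrt V+\frac{(\sqrt V-s)^2}{2s},\qquad s\in\mathbb R^m_{>0}. \tag{3}
$$

For every *tangent point* $s$, the linear constraint $M+V/(2s)+s/2\le b$ implies (2). Define

$$
\ell_s(z)=a+\frac v{2s},\qquad h_s(p)=h\Big(p,\frac p{2s}\Big),\qquad F_s(y)=\min_{p\in\Pi}\{p\cdot y+h_s(p)\}.
$$

Thus $F_s(y)$ is the dual value of the linear problem with loads $\ell_s$ and budget $y$ per request. We write $\hat{\mathcal A},\hat h,\hat F$ for the same objects under the empirical law of a sample. An empty sample is represented by one request whose outcomes are all zero.

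## 3 Solution Algorithm

### 3.1 Tangent Re-solving Algorithm

The algorithm has one parameter $\alpha\in[n^{-1/4},1]$. It uses the grid

$$
S=\Big(\{\alpha\sqrt n/2+i\,n^{1/4}:\ i=0,1,2,\dots\}\cap[0,\sqrt n]\Big)^m .
$$

Epoch $i$ starts after $t_i$ requests and has length $T_i$, where $t_0=0$ and

$$
N_i=n-t_i,\qquad L_i=\min\{t_i+1,N_i\},\qquad T_i=\lceil\underline dL_i/8\rceil,\qquad t_{i+1}=t_i+T_i .
$$

The recursion ends at the index $I$ with $N_I=1$.

For $w,u\in\mathbb R^{1+2m}$, the *simple rule* $\pi_{w,u}$ maximizes $w\cdot z$, breaks ties by maximizing $u\cdot z$, and breaks the remaining ties by index. The polytope $\hat{\mathcal A}$ is a Minkowski average of polytopes. Hence each vertex of its face maximizing $w$ is the empirical mean outcome of some $\pi_{w,u}$. Every point of that face is therefore the empirical mean outcome of a mixture of such rules.

**Algorithm 1 (tangent re-solving).** For $i=0,\dots,I-1$, form the empirical law of the $n_0+t_i$ available samples. Let $M_i,V_i$ be the totals so far.

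1. For $s\in S$, set
$$y_i(s)=\frac1{N_i}\Big(b-M_i-\sum_{i'<i}T_{i'}g_{i'}-\frac{V_i}{2s}-\frac s2\Big).$$
2. If $i=0$ or $n_0\le t_i\le n/2$, choose $s_i\in\arg\max_{s\in S}\hat F_s(y_i(s))$, and call $i$ a *selection epoch*. Otherwise keep $s_i=s_{i-1}$.
3. Find a saddle point $(p_i,\hat z_i)$ of
$$\min_{p\in\Pi}\ \max_{z=(c,a,v)\in\hat{\mathcal A}}\ \big\{c+p\cdot(y_i(s_i)-\ell_{s_i}(z))\big\}.$$
Record the planned slack $g_i=y_i(s_i)-\ell_{s_i}(\hat z_i)$.
4. Take a mixture of simple rules, all greedy for $(p_i,p_i/(2s_i))$, whose empirical mean outcome is $\hat z_i$. Apply it independently to each request of the epoch.

*Safeguard.* If a decision would make the running totals violate (2), reject that request and all later ones. The last request is always rejected.

When $\mathcal P$ is known, draw $n$ samples from it and run the algorithm with $n_0=n$. There are $O(\log n)$ epochs, and each solves $O(n^{m/4})$ linear programs.

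### 3.2 Upper Bounds

Define

$$
\varphi=\max\Big\{r,\ \min\big\{r^{2/3},\ r\sqrt{n/n_0}\big\}\Big\}. \tag{4}
$$

Thus $\varphi=r^{2/3}$ without prior data, and $\varphi=r$ when $n_0\ge n$.

**Theorem 1.** *Algorithm 1 is feasible. Under Assumption 1, on every instance in $\mathcal C(r,\sigma)$,*

$$
\mathrm{Reg}\le C\sqrt n\Big(\frac\varphi\alpha+\alpha\,\mathbf 1\{\alpha>\sigma\}\Big),
$$

*where $C$ depends only on $m,k,\underline d$.*

*Proof.* See Appendix B.

Given a positive lower bound on the variance floor, one can use it as $\alpha$. The algorithm then needs no knowledge of $r$. With the same choice it also adapts to smoothness conditions of the kind used for linear constraints in [11, 12].

**Assumption 2.** There is $\mu>0$ such that:

(a) $D(p)-D(p^*)\ge\mu|p-p^*|^2$ for all $p\in\Pi$.

(b) For every $x>0$, with probability at most $x/\mu$ a request has two distinct outcomes whose scores $c-p^*\cdot a$ are both within $x$ of its best score.

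**Theorem 2.** *Under Assumptions 1 and 2, if $\alpha\le\sigma(\mathcal P)$ and $n\ge2$, then Algorithm 1 has $\mathrm{Reg}\le C\log n$. Here $C$ depends only on $m,k,\underline d,\mu,\alpha$.*

*Proof.* See Appendix B.

This order is optimal even for known $\mathcal P$. With $m=k=1$, $a=v=1$ and uniform revenues, (2) is a cardinality constraint. This gives the multisecretary problem, whose regret is $\Omega(\log n)$ [12].

### 3.3 Lower Bounds

**Theorem 3.** *Let $m=3$, $k=4$ and $d=(13/32,13/32,7/16)$. Let $r\in[64/\sqrt n,1]$, $\sigma\in[0,1/16]$ and $0\le n_0\le\infty$. For every online algorithm, feasible or not, some five-type instance in $\mathcal C(r,\sigma)$ has*

$$
\mathrm{Reg}+\mathbb E\big\|(M+\sqrt V-b)^+\big\|_1\ \ge\ \frac1C\cdot\frac{\sqrt n\,\varphi}{\sigma+\sqrt\varphi}-C,
$$

*where $C$ is an absolute constant.*

*Proof.* See Appendix C.

Unused resources and duplicate schemes can be added to this instance. Combining Theorem 3 with Theorem 1 at $\alpha=\max\{\sigma,\sqrt\varphi\}$ gives the main result.

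**Theorem 4.** *Let $m\ge3$, $k\ge4$ and $\underline d\le13/32$. Uniformly over $n$ and the parameters $r,\sigma,n_0$ of Theorem 3,*

$$
1+\inf_{\text{feasible algorithms}}\ \sup_{\mathcal C(r,\sigma)}\mathrm{Reg}\ =\ \Theta\Big(\frac{\sqrt n\,\varphi}{\sigma+\sqrt\varphi}\Big).
$$

The exponent $2/3$ in (4) has a simple informal explanation when $\sigma$ is constant. Changing the pooling plan after $t$ requests costs about $t/\sqrt n$. At that time, total demand can be forecast only to within $n/\sqrt t$. Competing plans value demand at prices about $r$ apart, so keeping a wrong plan costs about $rn/\sqrt t$. The two costs balance at $t=nr^{2/3}$.

## 4 Special Settings

### 4.1 Dual Growth Setting

The dual has *growth of order $\kappa\ge1$* if $D(p)-D(p^*)\ge\mu|p-p^*|^\kappa$ on $\Pi$. The optimum is *sharp* if $\kappa=1$. Every finite-type instance with a unique dual optimum is sharp for some $\mu>0$, because $D$ is then piecewise linear.

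**Corollary 1.** *The rates in the last three rows of Table 1 are attained by Algorithm 1. They are optimal over the corresponding classes when the fixed constants $\mu$ and $\sigma$ are small enough and $m,k,\underline d$ are as in Theorem 4. For sharp optima, the lower bounds hold on five types that do not depend on $n$. In particular, one fixed and known five-type distribution has optimal regret $\Theta(n^{1/4})$.*

*Proof.* See Appendix D.

The bounded-regret theorems for finitely many types [7, 8] therefore do not extend to chance constraints.

### 4.2 Non-Gaussian Setting

**Corollary 2.** *Suppose that only chance constraints are imposed, with $\eta_j\in(1/2,1)$, and let $\psi_j$ be the standard Gaussian $\eta_j$-quantile. Let the consumptions have any laws whose third absolute central moments are at most $B$ times their variances. There is $C'=C'(B,\eta)$ such that, for large $n$, Algorithm 1 run with capacity $b-C'\mathbf 1$ always meets the true chance constraints. Theorems 1 and 2 hold against the true chance-constrained optimum, with constants that also depend on $B$ and $\eta$.*

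*Proof.* See Appendix D.

## 5 Conclusion

Chance constraints and conditional expectation constraints can be met exactly online, with logarithmic regret on smooth inputs. In general, the need to commit to a risk-pooling plan determines the regret, and Theorem 4 gives its order.

Three questions remain. Our lower bound uses three resources, so smaller rates may hold for one or two. When $\sigma<\sqrt\varphi$, the optimal choice of $\alpha$ uses $r$. Finally, the search over tangent points is exponential in $m$.

## Appendix A. Auxiliary Lemmas

We treat Theorem 1 (the *general case*) and Theorem 2 (the *smooth case*) together. Constants $C$ may change from line to line and have the dependence stated in the relevant theorem. Since regret is at most $2n$, we may assume $n\ge C$. For random variables, $\|\cdot\|_4$ is the $L^4$ norm. Put

$$
\omega=\frac1{\alpha\sqrt n}\le n^{-1/4},\qquad R=r\sqrt n,\qquad
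\Gamma(\zeta)=\begin{cases}r/\alpha+\min\{1,R^2\zeta^2\}&\text{in the general case},\\ \omega+\zeta&\text{in the smooth case}.\end{cases}
$$

In both cases $\omega\le\Gamma(0)$. Every $s\in S$ has $1/(2s_j)\le\omega$, so

$$
|h_s(p)-h(p,0)|\le C\omega\qquad\text{for } p\in\Pi. \tag{5}
$$

The *error* $\varepsilon$ of a sample is the supremum, over simple rules, of the distance between the empirical and the true mean outcome.

**Lemma 1.** *For $N$ i.i.d. samples, $\|\varepsilon\|_4\le C/\sqrt{N+1}$. The function $\hat h-h$ is $\varepsilon$-Lipschitz, and every point of $\hat{\mathcal A}$ is within $\varepsilon$ of a point of $\mathcal A$.*

*Proof.* The set of requests on which $\pi_{w,u}$ picks index $l$ is a fixed Boolean combination of $O(k)$ half-spaces in $\mathbb R^{k(1+2m)}$. These sets form a VC class, so their indicators times a coordinate of $z^l$ form a bounded VC-subgraph class. For such a class, the uniform deviation of empirical means has $L^4$ norm at most $C/\sqrt N$, with $C$ depending only on the VC index [26, Theorems 2.6.7 and 2.14.1]. Summing over $l$ and the coordinates proves the first claim for $N\ge1$. It is trivial for $N=0$.

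The one-sided derivative of $h$ at $(p,q)$ in direction $(p',q')$ is $-p'\cdot a-q'\cdot v$. Here $(c,a,v)$ is the mean outcome of $\pi_{w,u}$ with $w=(1,-p,-q)$ and $u=(0,-p',-q')$. The same formula holds for $\hat h$ with empirical means. Integrating along segments gives the second claim. The third holds because every point of $\hat{\mathcal A}$ is the empirical mean outcome of a mixture of simple rules. ∎

In the smooth case, let $v^*$ be the $v$-component of the mean outcome of a rule greedy for $(p^*,0)$. Moving from $(p^*,0)$ to $(p,q)$ changes each score by at most $C(|p-p^*|+|q|)$. By Assumption 2(b), the mean outcome of any rule greedy for $(p,q)$ therefore satisfies

$$
|v-v^*|\le C(|p-p^*|+|q|). \tag{6}
$$

Also $q\cdot v\le h(p,0)-h(p,q)\le q\cdot v'$, where $v$ and $v'$ belong to rules greedy for $(p,q)$ and $(p,0)$ respectively. Hence, in the smooth case,

$$
\Big|h_s(p)-h(p,0)+\frac p{2s}\cdot v^*\Big|\le C\omega(|p-p^*|+\omega)\qquad\text{for } p\in\Pi,\ s\in S. \tag{7}
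$$

**Lemma 2.** *Let $s\in S$, $\chi\ge0$ and $|y-d|\le C(\omega+\chi)$. A minimizer $p$ in the definition of $\hat F_s(y)$ satisfies $|p-p^*|\le C\Gamma(\varepsilon+\chi)$. The same holds for $F_s(y)$ with $\varepsilon=0$.*

*Proof.* Put $\zeta=\varepsilon+\chi$ and $x=|p-p^*|$. Comparing $p$ with $p^*$ and using Lemma 1 gives

$$
(p-p^*)\cdot d+h_s(p)-h_s(p^*)\le C(\omega+\zeta)x. \tag{8}
$$

In the smooth case, (7) and (8) give $\mu x^2\le C(\omega+\zeta)x+C\omega^2$. Hence $x\le C(\omega+\zeta)$.

In the general case, (5), (8) and the boundedness of $\Pi$ give $D(p)-D(p^*)\le C_1(\omega+\zeta x)$ for a constant $C_1$. The claim is trivial if $r=1$ or $x\le r$. Otherwise, convexity and the definition of the price width give $D(p)-D(p^*)\ge x/R$. If $C_1\zeta\le1/(2R)$, it follows that $x\le2C_1R\omega=2C_1r/\alpha$. If not, then $x\le\operatorname{diam}\Pi\le C\min\{1,R^2\zeta^2\}$. ∎

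Write $J_i(s)=N_iF_s(y_i(s))$. The function $J_0$ is deterministic. Let $s^*$ maximize it over $S$.

**Lemma 3.** $\mathbb E\,\mathrm{OPT}\le J_0(s^*)+C\sqrt n\,\Gamma(0)+C\alpha\sqrt n\,\mathbf 1\{\alpha>\sigma(\mathcal P)\}$.

*Proof.* In this proof, hats and $\varepsilon$ refer to the $n$ actual requests. Let $M,V$ be the totals of an optimal assignment. Let $s_j$ be the largest grid value not exceeding $\max\{\sqrt{V_j},\alpha\sqrt n/2\}$, and put $o=(M+V/(2s)+s/2-b)^+$.

If $\sqrt{V_j}\ge\alpha\sqrt n/2$, then (2) and (3) give $o_j\le1/\alpha$. Otherwise $V_j/(2s_j)+s_j/2\le\alpha\sqrt n/2$. In that case $o_j\le\alpha\sqrt n/2$, and $o_j=0$ unless $M_j\ge3nd_j/4$.

Suppose that $\alpha\le\sigma(\mathcal P)$. The point $(\mathrm{OPT},M,V)/n$ lies in $\hat{\mathcal A}$. By Lemma 1 and the definition of the floor, $M_j\ge3nd_j/4$ and $V_j<\alpha^2n/4$ can both hold only if $\varepsilon\ge\underline d\alpha^2/4$. This has probability at most $C/(\alpha^2\sqrt n)$ by Markov's inequality. Thus, in all cases,

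$$
\mathbb E|o|\le C/\alpha+C\alpha\sqrt n\,\mathbf 1\{\alpha>\sigma(\mathcal P)\}.
$$

Let $p$ be a minimizer in $F_s(y_0(s))$. By Lemma 2, $(p,p/(2s))$ is within $C\Gamma(0)$ of $(p^*,0)$. The total load of the assignment is at most $ny_0(s)+o$. Weak duality and Lemma 1 give

$$
\mathrm{OPT}\le p\cdot(ny_0(s)+o)+n\hat h_s(p)\le J_0(s^*)+C|o|+n(\hat h-h)(p^*,0)+Cn\varepsilon\Gamma(0).
$$

The third term has mean zero. Take expectations and use $1/\alpha\le\sqrt n\,\Gamma(0)$. ∎

## Appendix B. Proof of Theorems 1 and 2

The safeguard ensures feasibility. Steps 1–4 analyze the algorithm run without it, and Step 5 bounds its cost.

We use three properties of the epochs. First, $\underline dL_i/8\le T_i\le L_i$. Second, $N_{i+1}\ge N_i/2$ for $i<I$. Third, for every $x\ge1$, at most $C$ epochs have $L_i\in[x,2x)$.

Let $\varepsilon_i$ be the error of the sample used in epoch $i$. Let $\bar z_i=(\bar c_i,\bar a_i,\bar v_i)$ be the average chosen outcome in that epoch. Write $\mathbb E_i$ for expectation given the history before the epoch, and put $z_i=(c_i,a_i,v_i)=\mathbb E_i\bar z_i$. By construction, $|z_i-\hat z_i|\le\varepsilon_i$. Define

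$$
e_i=|\bar z_i-\hat z_i|,\qquad \chi_i=\sum_{i'\le i}\frac{T_{i'}e_{i'}}{N_{i'+1}},\qquad \Gamma_i=\Gamma(\varepsilon_i+\chi_i),\qquad L_i'=\min\{n_0+t_i+1,N_i\}\ge L_i .
$$

Lemma 1, the fourth-moment bound for bounded independent sums, and geometric summation give

$$
\|e_i\|_4\le\frac C{\sqrt{L_i}},\qquad
\|\chi_i\|_4\le C\sum_{i'\le i}\frac{\sqrt{L_{i'}}}{N_{i'}}\le\frac C{\sqrt{N_i}},\qquad
\|\varepsilon_i+\chi_i\|_4\le\frac C{\sqrt{L_i'}}. \tag{9}
$$

**Step 1: the budgets stay near $d$.** Put $u_i(s)=\ell_s(\bar z_i)+g_i-y_i(s)$. The definition of $y_i$ gives

$$
y_{i+1}(s)=y_i(s)-\frac{T_i}{N_{i+1}}u_i(s). \tag{10}
$$

Call $s\in S$ *admissible in epoch $i$* if $t_i\le n/2$ or $s=s_i$. Such an $s$ is admissible in all earlier epochs too.

We have $u_i(s_i)=\ell_{s_i}(\bar z_i-\hat z_i)$. When $t_i\le n/2$, replacing $s_i$ by $s$ changes both $\ell_s(\bar z_i)$ and $y_i(s)$ by at most $C\omega$. Hence every admissible $s$ satisfies

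$$
|u_i(s)|\le2e_i+C\omega\mathbf 1\{s\ne s_i\}. \tag{11}
$$

Moreover, $|y_0(s)-d|\le C\omega$ and $\sum_{t_i\le n/2}T_i/N_{i+1}\le C$. By (10) and (11), every admissible $s$ satisfies

$$
|y_i(s)-d|+|y_{i+1}(s)-d|\le C(\omega+\chi_i). \tag{12}
$$

By Lemma 2, all the minimizing prices in Steps 2 and 3 are therefore within $C\Gamma_i$ of $p^*$.

**Step 2: the loss in one epoch.** Let $s$ be admissible and determined by the history before epoch $i$. Put $\Lambda_i=1$ in the general case and $\Lambda_i=\Gamma_i$ in the smooth case. We claim that

$$
\mathbb E[J_i(s)-J_{i+1}(s)-T_i\bar c_i]\le CT_i\,\mathbb E\big[\Gamma_ie_i+\omega\Lambda_i\mathbf 1\{s\ne s_i\}\big]. \tag{13}
$$

Let $\Delta=h_s(p_i)-c_i+p_i\cdot\ell_s(z_i)$. The rule in use is greedy for $(p_i,p_i/(2s_i))$, so

$$
\Delta=h_s(p_i)-h_{s_i}(p_i)+\Big(\frac{p_i}{2s}-\frac{p_i}{2s_i}\Big)\cdot v_i\le C\omega\Lambda_i\mathbf 1\{s\ne s_i\}.
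$$

The inequality follows from (5) in the general case, and from (6) and (7) in the smooth case.

The saddle price $p_i$ minimizes $p\cdot g_i$ over $\Pi$, so $p_i\cdot g_i\le0$. Since $y_i(s)-\ell_s(z_i)=g_i-\mathbb E_iu_i(s)$, we obtain

$$
F_s(y_i(s))\le p_i\cdot y_i(s)+h_s(p_i)\le c_i+\Delta-p_i\cdot\mathbb E_iu_i(s).
$$

Let $p'$ be a minimizer in $F_s(y_{i+1}(s))$. By (10),

$$
N_{i+1}\big[F_s(y_i(s))-F_s(y_{i+1}(s))\big]\le T_i\,p'\cdot u_i(s).
$$

Add $T_i$ times the previous inequality to this one and take expectations. The left side of (13) is then at most $T_i\,\mathbb E[\Delta+(p'-p_i)\cdot u_i(s)]$. Now (13) follows from (11) and $|p'-p_i|\le C\min\{1,\Gamma_i\}$.

**Step 3: the loss from one selection.** Let $i$ be a selection epoch and $s\in S$. The difference $\hat F_s(y_i(s))-F_s(y_i(s))$ lies between the values of $\hat h_s-h_s$ at the two minimizers. By Lemma 1, both values are within $C\varepsilon_i\Gamma_i$ of $(\hat h-h)(p^*,0)$, which does not depend on $s$. Since $s_i$ maximizes the empirical value,

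$$
J_i(s)-J_i(s_i)\le Cn\varepsilon_i\Gamma_i\qquad\text{for all }s\in S. \tag{14}
$$

**Step 4: summation.** Put $t^*=nr^{2/3}/4$ in the general case and $t^*=n/4$ in the smooth case. If $n_0>t^*$, let $i^*=0$. Otherwise let $i^*$ be the first epoch with $t_i\ge t^*$, so that $t_{i^*}\le2t^*\le n/2$. Either way, $i^*$ is a selection epoch.

Let $\mathcal S$ be the set of selection epochs $i\ge i^*$, and let $L^*=\min\{n,\max\{n_0,t^*\}\}$. The times $t_i$ grow geometrically, so

$$
\sum_{i\in\mathcal S}(L_i')^{-1/2}\le C(L^*)^{-1/2}. \tag{15}
$$

Apply (13) with $s=s^*$ for $i<i^*$ and with $s=s_i$ for $i\ge i^*$. This choice of $s$ changes only at epochs in $\mathcal S$, where (14) applies. Since $J_I\le1$, telescoping gives

$$
J_0(s^*)-\mathbb E\sum_iT_i\bar c_i\le1+C\sum_iT_i\,\mathbb E[\Gamma_ie_i]+C\omega\sum_{i<i^*}T_i\,\mathbb E\Lambda_i+Cn\sum_{i\in\mathcal S}\mathbb E[\varepsilon_i\Gamma_i]. \tag{16}
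$$

In the smooth case, (9) and the Cauchy–Schwarz inequality show that each epoch contributes $O(1)$ to the first two sums, including their prefactors. The last term is $O(1)$ by (15). So (16) is $O(\log n)$.

In the general case, (9) bounds the first sum by

$$
C\sum_i\Big(\frac{r\sqrt{L_i}}\alpha+\min\Big\{\sqrt{L_i},\frac{R^2}{\sqrt{L_i}}\Big\}\Big)\le C\Big(\frac{r\sqrt n}\alpha+R\Big)\le\frac{C\sqrt n\,\varphi}\alpha .
$$

The next term vanishes if $n_0>t^*$. Otherwise $\varphi=r^{2/3}$, and the term is at most $C\omega t^*\le C\sqrt n\varphi/\alpha$.

For $i\in\mathcal S$, (15) gives $R^2/L_i'\le CR^2/t^*\le Cr^{4/3}\le Cr$. Hence $\mathbb E[\varepsilon_i\Gamma_i]\le Cr/(\alpha\sqrt{L_i'})$. By (15) and (4), the last term of (16) is at most

$$
\frac{Cnr}{\alpha\sqrt{L^*}}\le\frac{C\sqrt n\,\varphi}\alpha .
$$

**Step 5: the safeguard.** Suppose that $y_{i'}(s_{i'})\ge d/2$ for all $i'\le i$. Comparison with $p=0$ gives $p_{i'}\cdot y_{i'}(s_{i'})\le1$. So every coordinate of $p_{i'}$ is below $3/\underline d$, and the saddle property forces $g_{i'}\ge0$. It follows that

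$$
b-M_i-\frac{V_i}{2s_i}-\frac{s_i}2\ge\frac{N_id}2 .
$$

Each request lowers each coordinate of the left side by at most $2$. Also $2T_i\le N_i\underline d/2$ when $N_i\ge8/\underline d$. By (3), the safeguard cannot be triggered in such an epoch.

By (12), the supposition can fail only if $\chi_i\ge1/C$. By (9), this has probability at most $C/N_i^2$. A trigger in epoch $i$ loses at most $N_i$ in revenue. The expected loss is therefore at most $8/\underline d+\sum_iC/N_i\le C$.

Combining Steps 4 and 5 with Lemma 3 proves both theorems. ∎

## Appendix C. Proof of Theorem 3

Constants in this appendix are absolute, and we may assume that $n$ is large.

**The instance.** Put $\delta=4/(r\sqrt n)\le1/16$ and $\beta=16\sigma^2\le1/16$. Choose any $\rho$ with

$$
\frac r{16(\sigma+\sqrt\varphi)}\le\rho\le\frac1{16},
$$

which is possible because $\varphi\ge r$. For $|\vartheta|\le\delta/128$, define $\mathcal P_\vartheta$ by the following table, where $\mathbf e_j$ is the $j$-th unit vector.

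| Type | Probability | Outcomes $(c,a,v)$ other than rejection |
|---|---|---|
| F | $3/4$ | side $j\in\{1,2\}$: $(\frac12,\ \frac12\mathbf 1,\ \beta\mathbf 1+\frac12\mathbf e_j)$, with or without adjustment |
| B$_j$, $j=1,2$ | $1/16$ each | $(\frac18,\ \mathbf e_j,\ 0)$ |
| B$_\pm$ | $1/16\pm\vartheta$ | $(\frac18\pm\rho,\ \mathbf e_3,\ 0)$ |

The adjustment adds $(\delta/8,\delta\mathbf e_3,0)$ on side 1 and subtracts it on side 2. Thus side 1 can absorb a surplus of resource 3, and side 2 can relieve a shortage.

Let $p^*=\frac18\mathbf 1$ and $u=p-p^*$. The best score of type F is at least $5/16-(u_1+u_2+u_3)/2+\delta|u_3|$, with equality at $u=0$. Adding the other types and using $|\vartheta|\le\delta/128$ gives

$$
D(p)-D(p^*)\ge\frac{|u_1|+|u_2|}{32}+\frac\delta2|u_3|+\frac{(|u_3|-\rho)^+}{32}\ge\frac\delta2|u|. \tag{17}
$$

So the price width is at most $4/(\delta\sqrt n)=r$.

The B types contribute at most $1/8$ to any $a_j$. A rule with $a_j\ge d_j/2\ge13/64$ therefore accepts a mass of at least $5/64$ of type F, and has $v_j\ge\sigma^2$. Hence $\mathcal P_\vartheta\in\mathcal C(r,\sigma)$.

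**A pathwise bound.** Let $N$ and $N_+$ count the F and B$_+$ requests, and put

$$
W=N/2+\sqrt{\beta N}+N_+-7n/16 .
$$

This is the excess on resource 3 when all F and B$_+$ requests are accepted without adjustment and all B$_-$ requests are rejected. Call side 2 *helpful* if $W\ge0$, and side 1 helpful otherwise. Define

$$
Q(Y)=\tfrac18\Big[\sqrt{\beta N+Y/2}+\sqrt{\beta N+(N-Y)/2}+\sqrt{\beta N}\Big].
$$

Let $U$ be $p^*\cdot b$ plus the sum over requests of the best score $c-p^*\cdot a$. For any assignment, let $n_1$ count the rejected F requests. Let $n_2$ count the rejected B$_+$ and the accepted B$_-$ requests. Put $E=M+\sqrt V-b$. All other decisions attain the best score, so

$$
U-\text{revenue}=\tfrac5{16}n_1+\rho n_2+\tfrac18\sum_j\sqrt{V_j}-\tfrac18\sum_jE_j. \tag{18}
$$

In hindsight, put every F request on the helpful side and adjust $\min\{N,\lfloor|W|/\delta\rfloor\}$ of them. Then use the B types to bring every $E_j$ into $(-1,0]$, with $n_2\le(|W|-\delta N)^++2$. By Hoeffding's inequality this is possible outside an event of probability $Ce^{-n/C}$. Indeed, about $n/32$ units of each of resources 1 and 2 remain, each B type has about $n/16$ requests, and $|W|+2\le n/32$. Outside that event, (18) gives

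$$
U-\mathrm{OPT}\le Q(0)+\rho(|W|-\delta N)^++1. \tag{19}
$$

Now consider the online assignment, and count its rejected F requests as unadjusted side 1. Let $X$ be the number of F requests on the helpful side, and put $Y=\min\{X,N-X\}$. Then

$$
\tfrac18\sum_j\sqrt{V_j}\ge Q(Y)-\tfrac38\sqrt{n_1},\qquad
|E_3|\ge(|W|-\delta X)^+-n_2-\tfrac12n_1-\sqrt{n_1}.
$$

Also $\|E^+\|_1-\frac18\sum_jE_j\ge\rho|E_3|$. Substitute these bounds in (18). The terms in $n_2$ cancel, and those in $n_1$ total at least $-C$. Subtracting (19) and taking expectations yields

$$
\mathrm{Reg}+\mathbb E\|E^+\|_1\ge\mathbb E[G_1+G_2]-C, \tag{20}
$$

where

$$
G_1=Q(Y)-Q(0),\qquad G_2=\rho\big[(|W|-\delta X)^+-(|W|-\delta N)^+\big]\ge0 .
$$

The exceptional event contributes only $O(1)$ to (20), because all the quantities are $O(n)$.

For $Y>0$,

$$
8G_1=\frac{Y/2}{\sqrt{\beta N+Y/2}+\sqrt{\beta N}}-\frac{Y/2}{\sqrt{\beta N+N/2}+\sqrt{\beta N+(N-Y)/2}} .
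$$

Since $Y\le N/2$ and $\beta\le1/16$, the first denominator is at most $\sqrt N$ and the second is at least $1.2\sqrt N$. So the difference is at least one sixth of the first fraction. Thus $G_1\ge0$ always, and for $Y>0$,

$$
G_1\ge\frac{Y}{C(\sigma\sqrt n+\sqrt Y)}. \tag{21}
$$

**A wrong early choice is costly.** Let $\tau=\lceil n\varphi/128\rceil\le n\varphi/64$. The *early side* is the side used by the majority of the F requests among the first $\tau$ arrivals, with ties going to side 1. Let $\mathcal E$ be the event that:

- at least $\tau/2$ of the first $\tau$ arrivals have type F;
- $|W|\ge\delta\tau/2$;
- the early side is not helpful.

On $\mathcal E$ we have $N-X\ge\tau/4$. If $X\ge\tau/4$, then $Y\ge\tau/4$ and (21) applies. If $X<\tau/4$, then

$$
G_2=\rho\big(\min\{|W|,\delta N\}-\delta X\big)\ge\rho\delta\tau/4 .
$$

By the choice of $\tau$, $\delta$ and $\rho$, both cases give

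$$
G_1+G_2\ge\frac{\sqrt n\,\varphi}{C(\sigma+\sqrt\varphi)}\qquad\text{on }\mathcal E. \tag{22}
$$

**A wrong early choice has constant probability.** Note that $\delta\tau/2\le\sqrt n\varphi/(32r)$. Put $\vartheta_0=0$ if $\varphi=r$, and $\vartheta_0=\delta\varphi/128=\varphi/(32r\sqrt n)$ otherwise. In both cases $\delta\tau/2\le n\vartheta_0+\sqrt n$.

If $\varphi>r$, then (4) gives $\varphi/r\le\min\{\varphi^{-1/2},\sqrt{n/n_0}\}$. Hence $\vartheta_0^2(n_0+\tau)\le1/512$. The Kullback–Leibler divergence between $\mathcal P_{\vartheta_0}$ and $\mathcal P_{-\vartheta_0}$ is at most their $\chi^2$ divergence, which is at most $256\vartheta_0^2$. By Pinsker's inequality, the two laws of the first $n_0+\tau$ observations are within $1/2$ in total variation. If $\varphi=r$, the two distributions coincide, so this conclusion holds even when the algorithm knows the distribution.

Consequently, either the early side is 1 with probability at least $1/4$ under $\mathcal P_{\vartheta_0}$, or it is 2 with probability at least $1/4$ under $\mathcal P_{-\vartheta_0}$. We treat the first case. The second is identical with the signs reversed.

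The variable $W$ is within $\sqrt n$ of $\sum_{t\le n}w_t$, where

$$
w_t=\tfrac12\mathbf 1\{t\text{ has type F}\}+\mathbf 1\{t\text{ has type B}_+\}-\tfrac7{16}.
$$

The $w_t$ are i.i.d. and bounded, with mean $\vartheta_0$ and variance bounded away from zero. We have $\sqrt n/2\le\tau\le n/64$. By Chebyshev's inequality, with probability at least $7/8$, at least $\tau/2$ of the first $\tau$ arrivals have type F and $|\sum_{t\le\tau}(w_t-\vartheta_0)|\le\sqrt n$. So with probability at least $1/8$, both of these hold and the early side is 1.

Independently, $\sum_{t>\tau}(w_t-\vartheta_0)\ge3\sqrt n$ with probability at least $1/C$, by the Berry–Esseen theorem. Together these events give $W\ge n\vartheta_0+\sqrt n\ge\delta\tau/2$, so side 2 is helpful and $\mathcal E$ occurs. Thus $\mathbb P(\mathcal E)\ge1/C$, and (20) and (22) complete the proof. ∎

## Appendix D. Proof of Corollaries 1 and 2

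**Proof of Corollary 1.** Growth of order $\kappa$ gives $r(\mathcal P)\le2(\mu\sqrt n)^{-1/\kappa}$. The upper bounds follow from Theorem 1, with $\alpha=\sigma$ for a fixed positive floor and $\alpha=\sqrt\varphi$ otherwise.

For the lower bounds with $\kappa=1$, use Appendix C with $r=64/\sqrt n$ and $\rho=1/16$. Then $\delta=1/16$, so the types do not depend on $n$, and (17) gives sharpness with $\mu=1/32$. Take $\sigma=1/16$ or $\sigma=0$. For a known distribution $\vartheta=0$, so the probabilities do not depend on $n$ either.

For $\kappa>1$, take $\sigma=1/16$, $r=64n^{-1/(2\kappa)}$ and the smallest permitted $\rho$, which is at most $r$. Then $\delta=(r/64)^{\kappa-1}/16$. In (17), the term $\delta|u_3|/2$ is at least a constant times $|u_3|^\kappa$ when $|u_3|\le2r$. When $|u_3|>2r$, the following term is at least $|u_3|/64$. Since $\Pi$ is bounded, the instance has growth of order $\kappa$ with $\mu$ independent of $n$. Theorem 3 gives the stated rates. ∎

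**Proof of Corollary 2.** Fix an assignment and a resource, and let $\varsigma^2=\operatorname{Var}Z_j$. By the Berry–Esseen theorem, the distribution function of $(Z_j-M_j)/\varsigma$ is uniformly within $B/\varsigma$ of the standard Gaussian one. So, once $\varsigma$ exceeds a constant, the $\eta_j$-quantile of $Z_j$ is within a constant $C'$ of $M_j+\psi_j\varsigma$. For smaller $\varsigma$, Chebyshev's inequality gives the same conclusion after enlarging $C'$.

Hence $M+\sqrt V\le b-C'\mathbf 1$ implies the true chance constraints, and these imply $M+\sqrt V\le b+C'\mathbf 1$. Running the algorithm with the smaller capacity preserves $|y_0(s)-d|\le C\omega$. In Lemma 3, the upper bounds on each $o_j$ increase by at most $2C'$. The rest of Appendices A and B is unchanged. ∎
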